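# Randomized Near Neighbor Graphs with Barely More Than One Neighbor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let each of $n$ random points in $[0,1]^d$ link to one random point among its $K$ nearest neighbors and, with probability $\varepsilon$, to a second one. We prove that, as $K\to\infty$, a giant component appears at $\varepsilon\sim 2\log^2K/K^2$ in the plane and at $\varepsilon\sim a_d^2/(2K^2)$ in dimension $d\ge3$, where $a_d$ is explicit. We also find the size of the giant component throughout the transition: it is given by one algebraic function, the same in all dimensions $d\geq 2$. This determines how many second choices are necessary and sufficient for a component of size $n-o(n)$. It also shows that the explosive percolation of irrigation graphs is a continuous transition in a very narrow window.

## 1. Introduction and Main Results

### 1.1 Introduction.

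Linderman, Mishne, Kluger & Steinerberger [12] proposed joining each data point to a few random points among its $K$ nearest neighbors. They prove that about $\log\log n$ choices out of $K\asymp\log n$ produce a component of size $n-o(n)$, and their experiments succeed with only two choices. Even two choices create about twice as many edges as a spanning tree has. This suggests the following question.

> Suppose every point is joined to one random point among its $K$ nearest neighbors. How many points have to make a second choice before a giant component appears, and how large is that component?

The closest earlier work is by Broutin, Devroye & Lugosi [5], who study the planar *irrigation graph*, in which the choices are made from a disk of fixed radius. For a range of radii above the connectivity threshold, they show that one choice per point gives only components of size $o(n)$, whereas any fixed mean number of choices above 1 gives a component of size $n-o(n)$. They call this jump super-explosive. We are not aware of a result giving even the order of magnitude of the window in which it occurs. For the ordinary nearest neighbor graph ($K=1$) all components are finite [8], and their sizes are studied in [10].

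Let $d\ge2$, $K\geq 2$ and $1\le k\le2$. Independently, every point picks one of its $K$ nearest neighbors uniformly at random, and with probability $k-1$ it also picks a second one uniformly from the remaining $K-1$. Each pick is an undirected edge. We write $G_n(K,k)$ for this graph on a Poisson process of intensity $n$ in $[0,1]^d$, and $G(K,k)$ for the graph on a homogeneous Poisson process in $\mathbb R^d$.

### 1.2 One Neighbor.

Let $U$ be the indicator function of the centered ball of volume 1, and let $q_j=U^{*j}$ be its $j$-fold convolution. The scale that governs the problem is

$$T=\begin{cases}K/(2\log K)&\text{if } d=2,\\ K/a_d&\text{if } d\ge3,\end{cases}\qquad\text{where}\qquad a_d=\sum_{j=2}^\infty q_j(0).$$

**Theorem 1** (Components have size $T^2$). *Let $\mathcal C$ be the component of a typical point (in the Palm sense) in $G(K,1)$. As $K\to\infty$, the ratio $|\mathcal C|/T^2$ converges in distribution to $Z^2$, where $Z$ is a standard Gaussian.*

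### 1.3 Barely More Than One Neighbor.

Our main result describes the whole transition. Put $\theta(\lambda)=0$ for $\lambda\le1/2$, $\theta(\infty)=1$, and

$$\theta(\lambda)=1-\frac{1+\sqrt{1+16\lambda}}{8\lambda}\qquad\text{for }\ \frac12<\lambda<\infty .$$

**Theorem 2** (The giant component). *Let $n\to\infty$ and $K\to\infty$ with $K\le n^\alpha$ for some fixed $\alpha<2/(d+2)$. If $(k-1)T^2\to\lambda\in[0,\infty]$, then the two largest components of $G_n(K,k)$ satisfy*

$$\frac{|\mathcal C_1|}{n}\to\theta(\lambda)\qquad\text{and}\qquad\frac{|\mathcal C_2|}{n}\to0\qquad\text{in probability.}$$

The constant $1/2$ also locates the critical point when $K$ is held fixed in infinite volume. Let $k_c(K)$ be the infimum of those $k$ for which $G(K,k)$ has an infinite component with positive probability.

**Theorem 3** (The critical number of neighbors). *As $K\to\infty$,*

$$k_c(K)=1+(2+o(1))\frac{\log^2K}{K^2}\quad(d=2),\qquad\qquad k_c(K)=1+\frac{a_d^2+o(1)}{2K^2}\quad(d\ge3).$$

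1. In Theorem 2, $K$ may grow arbitrarily slowly. The upper bound on $K$ makes the components of Theorem 1 small compared to the cube.
2. All three theorems hold for irrigation graphs, with the same constants (see §6).
3. Independent edges behave differently. Their critical mean degree tends to 1 as the range grows [13], with a correction of order $1/K$ on lattices of dimension $d>6$ [9], but a bounded mean degree always leaves a positive proportion of the points isolated.

### 1.4 The Big Picture.

Following first choices from a point produces a random walk until the walk steps on its own past. This happens at rate $1/T$; the same return series appears in the critical values of the contact process and of self-avoiding walk [7, 9]. The path therefore has about $T$ points, and on average about $T$ other points drain into each of them. The resulting components of size $T^2$ will be called *basins*.

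Now let $k=1+\lambda/T^2$. A basin of size $Z^2T^2$ sends out about $\lambda Z^2$ second choices and receives as many. Many basins overlap in space, so these edges almost always lead to new basins. We obtain a branching process with mean $2\lambda$, and $\theta(\lambda)$ is its survival probability.

There are two difficulties. The walk is not reversible, and its local drift, of order $K^{-1/2}$, has to be controlled for more than $K$ steps. Also, a branching process says nothing about whether large components join up.

Several of our tools adapt classical ideas: correctors from homogenization, tree diagrams for moments of cluster sizes [2], building a random tree one path at a time [3], and proving uniqueness by showing that few edges lie between distinct large clusters [1].

## 2. Applications

### 2.1 Implications for Sparsification.

In the range of Theorem 2, there is a component of size $n-o(n)$ with high probability **if and only if** $(k-1)T^2\to\infty$. For $K\asymp\log n$, as in [12], the number of points making a second choice thus has to be much larger than $n/\log^2n$ when $d\ge3$, and much larger than $n(\log\log n)^2/\log^2n$ when $d=2$. Inverting $\theta$ gives the cost of any smaller target: a component with a proportion $\vartheta\in(0,1)$ of the points requires

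$$k-1\sim\frac{2-\vartheta}{4(1-\vartheta)^2\,T^2}.$$

### 2.2 Further outlook.

The results are asymptotic in $K$, and in the plane our error terms decay very slowly. They concern connectivity only, and we make no claim that such sparse graphs retain the spectrum of the Laplacian. The order of the effective diffusion constant of the giant component remains open.

## 3. Proof of Theorem 1

### 3.1 Regular point sets.

We rescale so that the point set $\mathcal X$ is a Poisson process of intensity $K$ in $\mathbb R^d$. Let $r_0$ be the radius of the ball of volume 1. Put $P(x,y)=1/K$ if $y\neq x$ is one of the $K$ nearest neighbors of $x$, and $P(x,y)=0$ otherwise. Define

$$\bar P(x,y)=\frac{P(x,y)+P(y,x)}2,\qquad \mu=\frac1K\sum_{x\in\mathcal X}\delta_x,\qquad b(x)=\sum_yP(x,y)(y-x).$$

Constants $C,c>0$ depend only on $d$ unless stated otherwise, and $o(1)$ refers to $K\to\infty$ with all other parameters fixed. A quantity is *negligible* if it is $O(e^{-c\log^2K})$. We set

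$$\eta=\lceil K^{1/(2d+4)}\rceil^{-1},\quad \ell=\lfloor\eta^{-1/(4d+8)}\rfloor,\quad m=\ell^4,\quad\beta=\frac{\log K}{\sqrt K},\quad t_*=\lceil K\log^2K\rceil .$$

For large $K$ we have $m^{d+2}\eta\le1$ and $m\beta\le\eta$. We call $\mathcal X$ *regular* if the following conditions hold throughout $B(0,K^6)$.

- **(R1)** $|\mu(J)-|J||\le\eta|J|$ for every cube $J$ of the grid $\eta\mathbb Z^d$.
- **(R2)** $|b(x)|\le\beta$ for every $x\in\mathcal X$.
- **(R3)** $|\int_Jb\,d\mu|\le\beta\ell^{-1/2}|J|$ for every cube $J$ of the grid $\ell\mathbb Z^d$.

**Lemma 1.** *The probability that $\mathcal X$ is not regular is negligible. Moreover, if (R1) holds on $B(w,5r_0)$, then every edge of the $K$-nearest neighbor graph whose segment contains $w$ has length at most $2r_0$.*

*Proof.* If an edge from $y$ to $z$ through $w$ is longer than $2r_0$, then $w$ lies in a closed ball of radius $2r_0$ inside $\overline B(y,|y-z|)$. That ball has at most $K+1$ points, whereas (R1) gives it about $2^dK$. This proves the second claim.

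For the first claim, by a union bound and the Mecke formula, it suffices to treat one cube or one point. Chernoff's bound shows that (R1) fails for a given cube with probability at most $2e^{-c\sqrt K}$. Given the distances from a point to its $K$ nearest neighbors, their directions are independent and uniform. The distances are at most $2r_0$ outside a negligible event, so Hoeffding's inequality gives (R2).

For (R3), let $I$ be a unit cube. Set $V_I=\int_Ib\,d\mu$ if $\mu(I)\le2$ and every point of $\mathcal X\cap I$ satisfies (R2) and has $K$ neighbors within distance $2r_0$. Set $V_I=0$ otherwise. Then $|V_I|\le2\beta$, the variable $V_I$ depends only on points within distance $2r_0$ of $I$, and $\mathbb EV_I=0$ by reflection in the center of $I$. Split the $\ell^d$ unit cubes of $J$ into boundedly many families of independent variables. Hoeffding's inequality gives $\mathbb P(|\sum_I V_I|>\beta\ell^{d-1/2})\le Ce^{-c\ell^{d-1}}$. ∎

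Until §4.5 we fix a regular $\mathcal X$, and probabilities refer to the random choices. All points considered lie within distance $O(K^5)$ of the origin, and integrals against $\mu$ are over $B(0,K^6)$. All estimates are uniform in these points and in $\mathcal X$.

### 3.2 A Local Limit Lemma.

Let $\sigma^2I$ be the covariance of $U$, and let $g_t$ be the centered Gaussian density with covariance $t\sigma^2I$. The local limit theorem for densities [4, §19] gives the first of the bounds

$$\|q_t-g_t\|_\infty\le Ct^{-d/2-1},\qquad \|q_t-g_t\|_1\le Ct^{-1/2},\tag{1}$$

and the second follows from $\|q_t-g_t\|_1=2\int(g_t-q_t)^+$. In particular $q_t(0)\asymp t^{-d/2}$. For $d=2$ we have $\sigma^2=1/(4\pi)$, and so $q_t(0)\sim2/t$.

Write $p_t(x,z)=KP^t(x,z)$ and $\rho_t(z)=\sum_xP^t(x,z)$.

**Lemma 2.** *Uniformly for $1\le t\le t_*$:*

*(a) $p_t(x,z)\le Ct^{-d/2}$, and $p_t(x,x)=(1+o(1))q_t(0)$ if $t\ge2$.*

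*(b) $\rho_t(z)=1+o(1)$.*

*(c) If $t\ge m$, then $|p_t(x,z)-g_t(x-z)|$ has $\mu$-integral $o(1)$ in either variable.*

*(d) The probability that the $P$-walk from $x$ leaves $B(x,\sqrt t\log K)$ by time $t$ is negligible.*

*Proof.* **Short times.** By (R1), the distance to the $K$th neighbor is $r_0+O(\eta)$, and $\mu(A)=|A|+O(\eta)$ for convex sets $A$ of bounded diameter. Hence $\rho_1=1+O(\eta)$ and $p_2(x,z)=q_2(x-z)+O(\eta)$. Also by (R1),

$$|P\varphi-U*\varphi|\le C\eta\,(\|\varphi\|_\infty+\operatorname{Lip}\varphi).$$

The functions $q_t$, $t\ge2$, are uniformly bounded and uniformly Lipschitz. Induction therefore gives $|p_t(x,z)-q_t(x-z)|\le Ct\eta$ and $\rho_t=1+O(t\eta)$ for $2\le t\le m$. Since $p_1\le 1$ and $m^{d+2}\eta\le1$, this proves (a) and (b) for $t\le m$.

Both $p_m$ and $q_m$ vanish beyond distance $2r_0m$. Together with (1) and (R1), this gives

$$|p_m-g_m|\le Cm^{-d/2-1},\qquad \int|p_m-g_m|\,d\mu\le Cm^{d+1}\eta+C\|q_m-g_m\|_1\le Cm^{-1/2},\tag{2}$$

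with the integral taken in either variable.

**Corrected coordinates.** Let $\Phi(x)=x+\sum_{j=0}^{m-1}P^jb(x)$. Then $|\Phi(x)-x|\le m\beta\le\eta$, and

$$(P\Phi-\Phi)(x)=P^mb(x)=\int p_m(x,y)\,b(y)\,d\mu(y).$$

Replacing $p_m$ by $g_m$ in this integral costs $C\beta m^{-1/2}$. Replacing $g_m$ by a constant on each cube of $\ell\mathbb Z^d$ costs $C\beta\ell/\sqrt m=C\beta/\ell$. Now (R3) gives

$$|P\Phi-\Phi|\le C\beta\ell^{-1/2}\le K^{-c}\,t_*^{-1/2}.\tag{3}$$

Thus $\Phi$, evaluated along the walk up to time $t$, is within $K^{-c}\sqrt t$ of a martingale with bounded increments. Azuma's inequality gives (d).

**Long times.** Fix $z$ and put $\varphi_s(x)=g_s(\Phi(x)-z)$. The one-step increments of $\Phi$ are bounded, have second moments $\sigma^2I+O(\eta)$, and have mean bounded by (3). Taylor's formula and the heat equation show that, for $s\ge m$, the error $e_s=P\varphi_s-\varphi_{s+1}$ satisfies

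$$|e_s(x)|\le C\kappa_s\,g_{2s}(x-z),\qquad\text{where}\quad\kappa_s=\beta\ell^{-1/2}s^{-1/2}+\eta s^{-1}+s^{-3/2}.$$

Put also $e_{m-1}=p_m(\cdot,z)-\varphi_m$ and $\kappa_{m-1}=m^{-1/2}$. Using (2), we have for all $s\ge m-1$

$$\|e_s\|_\infty\le C\kappa_ss^{-d/2},\qquad\|e_s\|_{L^1(\mu)}\le C\kappa_s,\qquad\text{and}\qquad\sum_{s=m-1}^{t_*}\kappa_s\le K^{-c}.$$

For $t\geq m$, telescoping gives

$$p_t(\cdot,z)-\varphi_t=\sum_{s=m-1}^{t-1}P^{t-1-s}e_s .$$

Fix $x$ and let $A_t=\max_{1\le j\le t}\sup_y j^{d/2}p_j(x,y)$. We bound the terms with $s\ge t/3$ by the supremum norm of $e_s$ and the others by its $L^1$ norm. Since $|\Phi(x)-x|\le\eta$, this yields

$$|p_t(x,z)-g_t(x-z)|\le CK^{-c}(1+A_{t-1})\,t^{-d/2}.\tag{4}$$

By induction $A_t\le C$, and (a) follows from (4) and (1).

For (c), integrate (4) over $|x-z|\le\sqrt t\log K$. Outside this range $p_t(x,z)$ is negligible by (d), and it vanishes beyond distance $2r_0t$. Finally, (c) implies (b) for $t\ge m$. ∎

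### 3.3 A Birthday Lemma.

A *forward leg* of length $t$ is a path $Y_0,\dots,Y_t$ of the $P$-walk. A *backward leg* of length $t$ from $z$ is a path $Y_0=z,Y_1,\dots,Y_t$ chosen with probability $\prod_iP(Y_i,Y_{i-1})/\rho_t(z)$. A backward leg is a Markov chain with

$$\mathbb P(Y_{i+j}=w\mid Y_i=v)=P^j(w,v)\,\rho_{t-i-j}(w)/\rho_{t-i}(v).$$

By Lemma 2, for legs of either kind with $t\le t_*$, the $j$-step transition matrices have

- entries at most $C/(Kj^{d/2})$,
- column sums at most 2,
- diagonal entries $(1+o(1))q_j(0)/K$ for $j\ge2$, and 0 for $j=1$.

The definition of $T$ gives, for every fixed $L>0$,

$$\frac1K\sum_{2\le j\le LT}q_j(0)\sim\frac1T,\qquad\frac1K\sum_{j\le t_*}j^{-d/2}\le\frac CT,\qquad\frac1K\sum_{j\le LT}j^{1-d/2}\to0.\tag{5}$$

**Lemma 3.** *A leg of length $t\le t_*$ is self-avoiding with probability $e^{-t/T}+o(1)$, and this probability is at most $Ce^{-ct/T}$. For fixed $L\ge1$, a leg of length $t\le LT$ leaves $B(Y_0,L\sqrt T)$ with probability at most $Ce^{-cL}+o(1)$.*

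*Proof.* Fix a small $h>0$ and cut the leg into blocks of $\lfloor hT\rfloor$ steps. Condition on the leg up to the start of a block, and let $N$ count the pairs $i<j$ in that block with $Y_i=Y_j$. By (5), $\mathbb EN=h+o(1)$.

Given the leg up to time $j$, a pair $(i',j')$ with $j'>j$ coincides with probability at most $CK^{-1}(j'-\max(i',j))^{-d/2}$. Within the block these bounds sum to at most $Ch$. Two coincidences with the same later time form a triple point, and triple points have expected number $O(1/T)$. Hence $\mathbb EN(N-1)\le Ch^2+o(1)$, and

$$\mathbb P(N\ge1)=h+O(h^2)+o(1).$$

Multiplying over blocks gives the exponential bound.

If $t\le LT$, at most $CjL/h$ pairs of times at distance $j$ fail to lie in a common block. By the last sum in (5), with probability $1-o(1)$ none of them is a coincidence. Letting $h\to0$ and $L\to\infty$ gives the asymptotic formula.

For the last claim, Lemma 2(b),(c) give

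$$\mathbb P\big(|Y_t-Y_i|>\tfrac12L\sqrt T\ \big|\ Y_i\big)\le Ce^{-cL}+o(1)$$

for every $i$. (If $t-i<m$, the event is impossible.) Apply this at time 0 and at the first exit time from the ball. ∎

In particular, the total $P$-weight $w_t(z)$ of self-avoiding paths of length $t\le t_*$ that end at $z$ satisfies

$$w_t(z)=e^{-t/T}+o(1),\qquad w_t(z)\le Ce^{-ct/T}.\tag{6}$$

Let $f(x)$ be the first choice of $x$. The *basins* are the components formed by the edges $\{x,f(x)\}$. The *orbit* $O(x)=\{x,f(x),f(f(x)),\dots\}$ has the law of the $P$-walk stopped at its first repetition. Call it *short* if it has at most $t_*$ points. Write $x\sim y$ if $O(x)$ and $O(y)$ are short and intersect, and put

$$W(x)=T^{-2}\,\#\{y:y\sim x\}.$$

Let $\mathcal E$ be the event that all orbits starting in $B(0,2K^5)$ are short and have diameter at most $2\sqrt{t_*}\log K$. By Lemma 2(d) and Lemma 3, its complement has negligible probability.

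On $\mathcal E$, the basin of each $x\in B(0,K^5)$ equals $\{y:y\sim x\}$ and has diameter at most

$$D=\sqrt K\log^3K .$$

Indeed, an orbit in this basin that is not short would contain a point whose orbit has exactly $t_*+1$ elements. By Lemma 1 that point lies within distance $Ct_*$ of $x$, which contradicts $\mathcal E$.

### 3.4 A Diagram Lemma.

A *diagram* is a finite sequence of variables with values in $\mathcal X$, each of one of three types.

- A *root* is a prescribed point. Different roots are different points.
- A *link* $y$ from an earlier variable $x$ is summed with weight $\bar P(x,y)$.
- A *mate* $y$ of an earlier root or link $x$ is summed with weight $T^{-2}\mathbf 1\{y\sim x\}$.

Roots and links are called *leaders*. Let $\Sigma$ be the sum of the products of these weights, restricted to the terms in which the leaders have short, pairwise disjoint orbits.

A *chain of length $j$* is the diagram $x_0,y_1,x_1,\dots,y_j,x_j$ in which $x_0$ is a root, $y_i$ is a mate of $x_{i-1}$, and $x_i$ is a link from $y_i$.

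**Lemma 4.** *For a fixed diagram whose leaders have $n_1,n_2,\dots$ mates,*

$$\mathbb E\Sigma\to\prod_i(2n_i-1)!!=\prod_i\mathbb EZ^{2n_i}.$$

*For a chain of length $j$ and fixed $L\ge1$, consider the terms in which some $y_i$ is not joined to $x_{i-1}$ by first choices inside $B(x_{i-1},2L\sqrt T)$. They contribute at most $Cje^{-cL}+o(1)$ to $\mathbb E\Sigma$.*

*Proof.* Reveal the orbits of the variables in order. A leader adds a forward leg, stopped at its first repetition. A mate adds a self-avoiding path, possibly of length 0, ending at a point already revealed for its leader or for an earlier mate of that leader. Read from this point of attachment, the path is a backward leg.

If different legs meet only at their points of attachment, the probability of seeing them is the product of $P$ over their edges. Otherwise we speak of a *collision*, and the legs cannot arise. Let $\Sigma^*$ be the sum of these products, with the weights $T^{-2}$ and $\bar P$, over all legs of length at most $t_*$ and all positions of attachment, with collisions allowed. Then $\mathbb E\Sigma\le\Sigma^*$. Conversely, for fixed $L$, $\mathbb E\Sigma$ is at least the part of $\Sigma^*$ with no collision and no leg longer than $LT$.

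**The main term.** We evaluate $\Sigma^*$ one leg at a time. A link has total weight $1+o(1)$ by Lemma 2(b). Whatever the earlier legs are, the orbit of a leader has $s_0T$ points, where $s_0$ is asymptotically a standard exponential variable.

If the first $i-1$ mates of this leader added legs of lengths $s_1T,\dots,s_{i-1}T$, then the next mate has $(s_0+\dots+s_{i-1})T$ positions of attachment. By (6), its legs of length $s_iT$ have total weight

$$(s_0+\dots+s_{i-1})\,(e^{-s_i}+o(1))/T.$$

The exponential bounds in Lemma 3 and (6) show that lengths above $LT$ contribute an amount tending to 0 as $L\to\infty$, uniformly in $K$. We may therefore pass to integrals. With $u_i=s_0+\dots+s_{i-1}$, a leader with $a\ge1$ mates contributes the factor

$$\int_{0<u_1<\dots<u_a}u_1\cdots u_a\,e^{-u_a}\,du=\frac{(2a-1)!}{2^{a-1}(a-1)!}=(2a-1)!!.$$

A leader with no mates contributes 1.

**Collisions.** Here constants may depend on $L$ and on the diagram. Extend each forward leg to length $\lfloor LT\rfloor$ and drop all self-avoidance conditions. Fix the lengths of the backward legs and their positions of attachment. There are $O(T^2)$ such choices per mate, which is offset by the weight $T^{-2}$. Up to a bounded factor, what remains is a Markov chain indexed by a fixed forest. It suffices to show that this chain has a collision with probability $o(1)$.

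Take two nodes at distance $j\ge1$ in the forest. For nodes in different trees, distance means the sum of their depths. One of the nodes is at least $j/2$ steps from their last common ancestor, or from its own root if there is none. The transition matrix along this branch is a product of boundedly many stochastic matrices with column sums at most 2. One factor has entries at most $C/(Kj^{d/2})$, so the product obeys a bound of the same form. Conditioning on the other branch, we see that the two nodes coincide with probability at most $C/(Kj^{d/2})$.

Two different legs contain at most $Cj$ pairs of nodes at distance $j$. The last sum in (5) now bounds the collision probability by $o(1)$.

**Chains.** In a chain, each leader together with its mate contributes a factor $1+o(1)$ to $\Sigma^*$. In the exceptional terms, one of the legs of such a pair moves farther than $L\sqrt T$ from its starting point. Split according to whether this leg is longer than $LT$. By Lemma 3 and (6), the factor of that pair is then at most $CLe^{-cL}+o(1)$. Sum over the $j$ pairs and decrease $c$. ∎

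### 3.5 Proof of Theorem 1.

Lemma 4, applied to one root with $a$ mates, gives $\mathbb EW(x)^a\to\mathbb EZ^{2a}$. The law of $Z^2$ is determined by its moments, so $W(x)\to Z^2$ in distribution. On $\mathcal E$ the basin of $x$ has exactly $T^2W(x)$ points.

The convergence is uniform over regular $\mathcal X$ and $x\in\mathcal X\cap[0,1]^d$. Summing over these points, dividing by $K$ and using Lemma 1 gives the statement under the Palm measure. ∎

## 4. Proof of Theorem 2

Give each point $x$ an independent pick $f'(x)$ with law $P(x,\cdot)$ and an independent label $\xi_x$, uniform in $[0,1]$. Let $G_\lambda$ consist of all first choices together with the *extra edges* $\{x,f'(x)\}$ for which $\xi_x\le\lambda/T^2$. Ignoring repeated edges, $G_\lambda$ is $G(K,k)$ with

$$k-1=(1-1/K)\,\lambda/T^2.$$

### 4.1 A Branching Lemma.

Let $\Gamma$ be the multigraph whose vertices are the basins and whose edges are the extra edges. Let $\Gamma_r(x)$ consist of the basin of $x$ and all edges with an endpoint at distance less than $r$ from it in $\Gamma$.

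Consider the Galton–Watson tree whose offspring law is Poisson with random mean $2\lambda Z^2$. Its generating function is $(1+4\lambda(1-s))^{-1/2}$. A fixed point $s\ne1$ satisfies $4\lambda s^2=1+s$, so the survival probability is $\theta(\lambda)$.

**Lemma 5.** *Fix $\lambda>0$ and $r\geq 1$. For distinct $x,x'\in \mathcal X\cap B(0,K^4)$, the pair $(\Gamma_r(x),\Gamma_r(x'))$ converges in distribution to the first $r$ generations of two independent copies of this tree.*

*Proof.* Whenever $\Gamma_r(x)$ and $\Gamma_r(x')$ are trees, order the children of every vertex at random. Fix two ordered trees of height at most $r$, and let $c_v$ be the number of children of the vertex $v$. Form a diagram with roots $x,x'$ as follows: for each non-root vertex $v$ with parent $w$, take a mate $y_v$ of $x_w$ and a link $x_v$ from $y_v$.

Recording the vector $(W(x_v))_v$ in each term of $\mathbb E\Sigma$ defines a finite measure $\nu_K$. Adding a mate of $x_v$ multiplies each term by $W(x_v)$, so Lemma 4 gives the limits of all moments of $\nu_K$. They are the moments of

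$$\nu=\bigotimes_v\,s^{c_v}\,\mathbb P(Z^2\in ds).$$

This measure has an exponential moment, so $\nu_K\to\nu$ weakly.

Terms in which two variables coincide have mass $O(T^{-2})$, since they amount to a diagram with one mate fewer. The complement of $\mathcal E$ contributes negligibly, since $\Sigma$ is bounded by a power of $K$.

Take any remaining term and condition on $f$. Let $A$ be the union of the basins of those $x_v$ that have depth less than $r$. The expected number of extra edges touching $A$ is at most $(2+o(1))\lambda|A|/T^2$, by Lemma 2(b). Consider the event that each pair $\{y_v,x_v\}$ is joined by an extra edge, no other extra edge touches $A$, and the children receive the prescribed order. Its probability is at least

$$\prod_{v\text{ non-root}}\frac{2\lambda\bar P(y_v,x_v)}{T^2}\ \cdot\prod_{\operatorname{depth}(v)<r}\frac{e^{-(2\lambda+o(1))W(x_v)}}{c_v!}.$$

Different terms give disjoint events. Hence the probability of seeing the two given trees has lower limit at least

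$$\prod_{\operatorname{depth}(v)<r}\mathbb E\Big[e^{-2\lambda Z^2}\frac{(2\lambda Z^2)^{c_v}}{c_v!}\Big].$$

These are the Galton–Watson probabilities. They sum to 1 over all pairs of trees, so each lower bound is a limit. ∎

### 4.2 Outline of the Proof.

The argument has four steps.

1. Show that about a proportion $\theta$ of the points are connected, within a bounded multiple of $\sqrt T$, to many extra edges.
2. Show that almost all such points in a box are connected to each other.
3. Join the boxes by comparison with site percolation.
4. Show that the remaining points lie in small components.

In Steps 1–3 we fix $1/2<\lambda_0<\lambda<\infty$ and write $\theta_0=\theta(\lambda_0)$. We take a large integer $r$ and put

$$R=3r^3,\qquad M=R^{4d}.$$

Constants may now depend on $\lambda_0$ and $\lambda$, but not on $r$. Let $Q$ be the centered cube of side $R\sqrt T$, and let $aQ$ be the concentric cube $a$ times as wide.

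### 4.3 Step 1.

Call $x$ *fertile* if $\Gamma_r(x)$, formed in $G_{\lambda_0}$, is a tree with at least $M$ edges. Call $x$ *heavy* if its component in the restriction of $G_{\lambda_0}$ to $B(x,R\sqrt T)$ contains at least $M$ extra edges.

A supercritical Galton–Watson tree with finite variance grows exponentially when it survives, while $M$ is polynomial in $r$. By Lemma 5, the probability of being fertile therefore tends to a number $\theta_r$ with $\liminf_{r\to\infty}\theta_r\ge\theta_0$. By the same lemma and Chebyshev's inequality, the proportion of fertile points in a cube $J\subset 3Q$ whose side is a fixed multiple of $\sqrt T$ tends to $\theta_r$ in probability.

Suppose that $\mathcal E$ holds and that $x$ is fertile but not heavy. Then there is a chain of length $j\le r$ from $x$ whose links are extra edges and which is exceptional in the sense of Lemma 4 with $L=r^2$. Otherwise all edges of $\Gamma_r(x)$ would be connected to $x$ within distance $r(2r^2\sqrt T+2r_0)\le R\sqrt T$.

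Given $f$, the links of a chain are extra edges with probability at most $\prod_i2\lambda_0T^{-2}\bar P(y_i,x_i)$. Thus, for large $r$,

$$\mathbb P(x\text{ is fertile but not heavy})\le\sum_{j\le r}(2\lambda_0)^j\,Cje^{-cr^2}+o(1)\le e^{-r}+o(1).$$

Markov's inequality gives, for each $\delta>0$ and all large $r$,

$$\mathbb P(\text{the proportion of heavy points in }J\text{ is below }\theta_0-\delta)\le Ce^{-r}/\delta+o(1).\tag{7}$$

### 4.4 Step 2.

Let $H_u$ be the restriction of $G_u$ to $5Q$.

**Lemma 6.** *The expected number of pairs of heavy points of $3Q$ that are not connected in $H_\lambda$ is at most $(C/R+o(1))(K|Q|)^2$.*

*Proof.* Call a component of $H_u$ *large* if it has at least $M$ extra edges. Let $\Delta_u(x,y)$ be the probability that $x$ and $y$ lie in different large components. Heavy points of $3Q$ that are not connected in $H_\lambda$ lie in different large components for every $u\in[\lambda_0,\lambda]$. We may therefore choose $u$ freely in this interval.

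**Neighbors.** Let $e(A)$ be the number of extra edges in a component $A$. As $u$ grows, the sum $\sum_A(\lfloor e(A)/M\rfloor-1)^+$ never decreases, and it increases whenever two large components merge. So the expected number of such mergers is at most $\lambda|\mathcal X\cap5Q|/(MT^2)$.

Conditioning on the label and the pick of the point that causes a merger shows that the expected number of mergers during $[\lambda_0,\lambda]$ equals

$$\frac1{T^2}\int_{\lambda_0}^\lambda\sum_{x,y\in5Q}P(x,y)\big(\Delta_u(x,y)+O(T^{-2})\big)\,du.$$

The error term accounts for deleting the extra edge of $x$. Hence we can fix $u$ so that $\Delta=\Delta_u$ satisfies

$$\sum_{x,y\in5Q}P(x,y)\Delta(x,y)\le(C/M+o(1))\,K|Q|.\tag{8}$$

**Nearby points.** Put $h=R^{-4}$ and $s=\lfloor hT\rfloor$. We claim that if $x\ne y$ and $x'\ne y'$ are points of $4Q$, all within distance $4d\sqrt s$ of each other, then

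$$\Delta(x,y)\le C\Delta(x',y')+Ch+o(1).\tag{9}$$

Reveal the extra edges of $H_u$, and follow $f$ from their endpoints for as long as it stays in $5Q$. Call the resulting subgraph the *skeleton*, and let $S$ be its vertex set. Given this information, the values of $f$ outside $S$ are still independent with law $P$.

Every pick within $5Q$ made by a point of $S$ lands in $S$, and every other point makes at most one pick in $H_u$. So a large component of $H_u$ consists of one large skeleton component together with the points whose orbits reach it inside $5Q$. A given point is an endpoint of an extra edge with probability at most $3\lambda/T^2$, independently of $f$. By (6), and since orbits that are not short are negligible,

$$\mathbb P(z\in S)\le C/T.\tag{10}$$

For an infinite path $\omega$, let $A(\omega)$ be the skeleton component that $\omega$ reaches first, provided this component is large and is reached before $\omega$ repeats a point or leaves $5Q$. Otherwise $A(\omega)$ is undefined. Let $\omega,\omega'$ be independent $P$-walks from $x$ and $y$, independent of the skeleton. Let $\tilde\Delta(x,y)$ be the probability that $A(\omega)$ and $A(\omega')$ are defined and different.

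The orbits of $x$ and $y$, up to their entry into $S$, can be coupled with these walks unless the walks, stopped at their first repetitions, intersect. For $x\ne y$ this has probability $o(1)$, by Lemma 4 with two roots. Thus $\Delta(x,y)=\tilde\Delta(x,y)+o(1)$ for $x\ne y$.

Deleting the first $t\le2s$ steps of $\omega$ can affect $A(\omega)$ only in the following cases.

- One of the deleted points lies in $S$. By (10), this has probability at most $Ch$.
- One of them lies outside $5Q$. By Lemma 3, this has probability at most $Ce^{-cR}+o(1)\le Ch+o(1)$.
- One of them is visited again by time $t_*$. By (5), this has probability at most $Ch$.
- The remaining path has no repetition by time $t_*$. This has negligible probability.

Consequently, for $t\in\{s,2s\}$ and $x,y\in4Q$,

$$\tilde\Delta(x,y)=\sum_{z,z'}P^t(x,z)P^t(y,z')\,\tilde\Delta(z,z')+O(h)+o(1).$$

Use this with $t=s$ for $(x,y)$ and with $t=2s$ for $(x',y')$. By Lemma 2(c), the kernels can be replaced by Gaussians at a cost of $o(1)$. Since $g_s(z-x)\le Cg_{2s}(z-x')$ for all $z$, and likewise for $y$ and $y'$, we obtain (9).

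**Distant points.** Divide $3Q$ into $(3R^3)^d$ small cubes of side $\sqrt{hT}$. For small cubes $J,J'$, let $\pi(J,J')$ be the proportion of pairs in $(\mathcal X\cap J)\times(\mathcal X\cap J')$ that lie in different large components. If $J$ and $J'$ are equal or adjacent, averaging (9) gives

$$\mathbb E\pi(J,J')\le\frac C{K|J|}\sum_{x'\in J}\sum_{y'}P(x',y')\Delta(x',y')+Ch+o(1).\tag{11}$$

Two different small cubes $J,J'$ are joined by a path $J_0,J_1,\dots$ of at most $CR^3$ distinct small cubes. By (8) and (11),

$$\sum_i\mathbb E\pi(J_i,J_{i+1})\le CR^{3d}/M+CR^3h+o(1)\le C/R+o(1).$$

By (7), except with probability $CR^3e^{-r}+o(1)$, every cube on the path has a proportion at least $\theta_0/2$ of its points in large components. In that case, pick one such point uniformly and independently in each cube. If the first and last lie in different components, then so do two consecutive ones. Hence

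$$\pi(J,J')\le4\theta_0^{-2}\sum_i\pi(J_i,J_{i+1}).$$

It follows that $\mathbb E\pi(J,J')\le C/R+o(1)$. For $J=J'$ the same bound follows directly from (8) and (11). Summing over all pairs of small cubes proves the lemma. ∎

### 4.5 Step 3.

We now let $\mathcal X$ be random again. Fix $0<\delta<\theta_0/5$. Call $Q$ *good* if

1. (R1) holds in $7Q$;
2. $Q$ contains at least $(\theta_0-2\delta)K|Q|$ heavy points;
3. one component of $H_\lambda$ contains all but at most $\delta K|Q|$ of the heavy points of $3Q$.

If the third condition fails, there are at least $(\delta K|Q|)^2$ ordered pairs of heavy points of $3Q$ that are not connected in $H_\lambda$. By Lemma 1, (7) and Lemma 6, we can fix $r$ so that $Q$ is good with probability at least $1-\delta$ for all large $K$.

Tile space by translates of $Q$, and define their goodness by translation. Encode each pick by its rank among the $K$ neighbors, so that picks and labels are independent marks of the Poisson process. By Lemma 1, the goodness of $Q$ depends only on the marked points in $7Q$. The good tiles thus form a 7-dependent field on $\mathbb Z^d$.

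If $Q$ and $Q'$ are adjacent good tiles, their distinguished components each miss at most $\delta K|Q|$ heavy points of $Q$, so they intersect. A connected set of $N$ good tiles therefore yields a component of $G_\lambda$ with at least $(\theta_0-3\delta)K|Q|N$ points.

We use two standard results.

- A 7-dependent field on $\mathbb Z^d$ whose sites are open with probability at least $1-\delta$ dominates independent site percolation with a parameter that tends to 1 as $\delta\to0$ [11].
- For $d\ge2$ and $\delta'>0$, independent site percolation with parameter close enough to 1 has, with probability tending to 1, a cluster covering a proportion $1-\delta'$ of a growing box [6].

After rescaling, $[0,1]^d$ becomes a cube of side $(n/K)^{1/d}$. Since $\alpha<2/(d+2)$, this side is at least $K^{1/2+c}$ for some $c=c(\alpha,d)>0$, so it is much larger than $D$ and than $R\sqrt T$. The boundary does not affect tiles whose sevenfold dilates lie in the cube. Let $\delta\to0$ and then $\lambda_0\to\lambda$. For every $\zeta>0$, the version of $G_\lambda$ built in the cube satisfies

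$$\mathbb P\big(|\mathcal C_1|\ge(\theta(\lambda)-\zeta)n\big)\to1.\tag{12}$$

### 4.6 Step 4.

Let $\lambda>0$ be arbitrary, and let $\theta^{(r)}$ be the probability that the Galton–Watson tree reaches generation $r$. By Lemmas 1 and 5, for a typical point $x$ the following holds with probability at least $1-\theta^{(r)}-o(1)$: the point set is regular around $x$, the event $\mathcal E$ occurs, and $\Gamma_r(x)$ is a tree of height less than $r$.

In that case the component of $x$ lies in $B(x,2rD)$ and has at most $CK(rD)^d=o(n)$ points. If $x$ lies in the cube, at distance at least $3rD$ from its boundary, then by Lemma 1 it has the same component in the graph built in the cube. The points closer to the boundary have expected number $o(n)$.

Let $N_\zeta$ count the points of the cube that lie in components of size at least $\zeta n$. Since $\theta^{(r)}\to\theta(\lambda)$ as $r\to\infty$, we have shown that

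$$\mathbb EN_\zeta\le(\theta(\lambda)+o(1))\,n.\tag{13}$$

Both $|\mathcal C_1|$ and $N_\zeta$ increase when edges are added, and $\theta$ is continuous on $[0,\infty]$. Hence (12) and (13) hold for $G_n(K,k)$ whenever $(k-1)T^2\to\lambda\in[0,\infty]$.

If $\theta(\lambda)=0$, then (13) proves the theorem. Otherwise take $\zeta<\theta(\lambda)$. With high probability $N_\zeta\ge|\mathcal C_1|$, so (12) and (13) force both $N_\zeta/n$ and $|\mathcal C_1|/n$ to converge to $\theta(\lambda)$ in probability. In particular, $|\mathcal C_2|<\zeta n$ with high probability. ∎

## 5. Proof of Theorem 3

We have to show that $(k_c(K)-1)T^2\to1/2$. If $\lambda>1/2$ and $K$ is large, the good tiles of §4.5 percolate, so $G_\lambda$ has an infinite component.

Now let $\lambda<1/2$. Tile space by translates of the centered cube $Q$ of side $K^4$. Call $Q$ *open* if (R1) fails somewhere in $3Q$, or if a path of $G_\lambda$ inside $2Q$ joins a point of $Q$ to a point at distance more than $K^2$ from it. This event depends only on the marked points in $3Q$.

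Fix a regular $\mathcal X$ and suppose that $\mathcal E$ holds. Basins have diameter at most $D$, and $KD=o(K^2)$. So if $Q$ is open, there are points $x_0\in Q$ and $y_1,x_1,\dots,y_K,x_K$ such that $y_i\sim x_{i-1}$, each $\{y_i,x_i\}$ is an extra edge, and the $x_i$ lie in different basins.

The event $\{x\sim y\}$ is a disjoint union over the possible pairs of orbits, and prescribed values of $f$ on disjoint sets are independent. For given $x_0$, the probability that such a sequence exists is therefore at most

$$\sum_{y_1,x_1,\dots,y_K,x_K}\ \prod_{i=1}^K\mathbb P(y_i\sim x_{i-1})\,\frac{2\lambda}{T^2}\,\bar P(y_i,x_i)\le(2\lambda+o(1))^K .$$

Here we used $\sum_y\mathbb P(y\sim x)=(1+o(1))T^2$, from Lemma 4, and $\sum_x\bar P(y,x)=1+o(1)$. There are $O(K^{4d+1})$ choices of $x_0$. Since $2\lambda<1$, a tile is open with probability $o(1)$.

Call two tiles adjacent if they touch. There are at most $3^{dj}$ self-avoiding paths of $j$ tiles from a given tile, and each contains $cj$ tiles whose states are independent. For large $K$ there is thus almost surely no infinite path of open tiles.

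On the other hand, consider an infinite component of $G_\lambda$, drawn with straight edges. It is an unbounded connected set. Let $Q'$ be a tile that it meets. Either (R1) fails in $3Q'$, or by Lemma 1 all edges meeting $2Q'$ have length at most $2r_0$. In the second case the component has a vertex within distance $2r_0$ of $Q'$. The tile containing that vertex is open: either (R1) fails in its triple, or the component provides the required path of short edges.

So every tile met by the component is open or adjacent to an open tile. Such tiles again form a field with a fixed range of dependence and density $o(1)$, and the same path count shows that they contain no infinite path. Hence $G_\lambda$ has no infinite component for large $K$. ∎

## 6. A fixed-radius modification

Let each point choose among all other points in the ball around it that contains $K$ points on average. A point with too few candidates takes all of them. This is the irrigation graph of [5], on a Poisson process and without self-selection.

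**Corollary.** *Theorems 1, 2 and 3 hold for this graph, with the same $T$ and $\theta$.*

*Proof.* Let $P(x,\cdot)$ be uniform on the $K_x$ other points of $B(x,r_0)$. All edges now have length at most $r_0$. Wherever (R1) holds, $K_x=(1+O(\eta))K$, so the short-time estimates in Lemma 2 are unchanged. The directions to the candidates are again independent and uniform given their distances, so Lemma 1 is unchanged. These are the only properties of $P$ used above.

An independent second pick repeats the first with probability $1/K_x$. The model is therefore obtained by using the label threshold $(k-1)K_x/(K_x-1)$, which equals $(1+o(1))(k-1)$ wherever (R1) holds. In such regions the graph lies between $G_{\lambda-\zeta}$ and $G_{\lambda+\zeta}$ for any fixed $\zeta>0$, and the arguments of §4 and §5 apply. ∎
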